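# Selection of regular equilibria by differentiable path-following in equivalent games: an index characterization for two players and an obstruction for four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable path-following methods select an equilibrium, but the selection depends on how the game is represented. We study which equilibria the sequence-form logarithmic-barrier path and the logit quantal response path can select when the representation varies and the reduced normal form stays fixed. For every two-player game, we prove that a regular equilibrium is selected in some representation if and only if its index is $+1$. It suffices to add mixed strategies as new pure strategies. The same characterization holds in generic three-player normal-form games. It fails on an open set of four-player games. With four players, two actions each and strict strategic complements, neither path selects a completely mixed equilibrium, whatever the representation, starting point and perturbation. Such an equilibrium can nevertheless be regular with index $+1$.

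## 1 Introduction

A game usually has several Nash equilibria, so a method for computing one also acts as a rule of selection. Path-following methods make the rule explicit. They deform an artificial game with a unique equilibrium into the given game and follow that equilibrium. Examples include Harsanyi's tracing procedures [1], their sequence-form version for two players [2], and the logit quantal response path of McKelvey and Palfrey [3].

Hou, Cao, Dang and Wang [4] recently constructed a logarithmic-barrier path in the sequence form [5]. It starts from any positive realization plan and ends at a normal-form perfect equilibrium. They motivate this solution concept by the principle of Kohlberg and Mertens [6] that only the reduced normal form should matter. Their barrier, however, is attached to the sequences of one particular tree, and logit responses also depend on the representation [7]. This raises the question of which restrictions on the selected equilibrium come from the game itself.

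One restriction is classical. An orientation argument shows that a regular path can end at a regular equilibrium only if its index is $+1$; see Shapley [8] and the recent discussion in [9]. The converse is the traceability question, which goes back to Hofbauer [10]. For the linear tracing procedure, Balthasar [11] showed that it fails in generic coordination games.

The positive results known to us change the game or concern another property. Index $+1$ characterizes the regular equilibria that can be made unique by adding inferior replies [12, 13]. Zhang [14] showed that adding a dominated strategy can make a strict equilibrium of a symmetric two-player game the limiting quantal response equilibrium. Both operations alter the reduced normal form. Haile, Hortaçsu and Kosenok [15] showed that unrestricted payoff shocks can rationalize any behavior as a quantal response equilibrium, which does not determine the end of the principal path. Equivalent games have also been used to relate a nonzero index to hyperstability [16, 17].

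This paper settles the converse across equivalent games in the following cases.

- In every two-player game, each regular equilibrium of index $+1$ is selected by the barrier path of an equivalent game, and by the logit path of an equivalent game (Theorem 1). For paths without trembles, a corresponding statement holds for outcomes with unreached information sets, provided deviations are strictly deterred (Corollary 1).
- In generic normal-form games, the same holds for every equilibrium of index $+1$ at which at most three players randomize (Theorem 2).
- On an open set of four-player games, some regular equilibrium of index $+1$ is selected by neither path in any representation (Theorem 3 and Example 1).

The positive results use added mixed strategies to prescribe the derivatives of a player's smoothed response. The negative result rests on a planarity property of the solution curves.

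Section 2 fixes the definitions. Section 3 reduces the construction of paths to a local problem. Section 4 treats two and three players, Section 5 treats four, and Section 6 concludes.

## 2 Preliminaries

Let $\Gamma$ be a finite extensive-form game with perfect recall. Normal-form games are included as simultaneous-move games. We use the following notation.

| Symbol | Meaning |
|---|---|
| $X_i$, $X=\prod_i X_i$ | Polytope of realization plans of player $i$; set of profiles |
| $u_i$ | Payoff of player $i$, affine in each $x_j$ |
| $v_i(x)$ | Derivative of $u_i$ in $x_i$, a linear functional independent of $x_i$ |
| $F_i$, $F=\prod_i F_i$ | Face of $X_i$ having $x_i^*$ in its relative interior, for a given equilibrium $x^*$ |
| $V_i$, $V=\bigoplus_i V_i$ | Direction space of $F_i$, of dimension $d_i$ |
| $\hat v_i(x)$ | Restriction of $v_i(x)$ to $V_i$ |
| $J$ | Derivative of $\hat v=(\hat v_i)_i$ at $x^*$ along $V$ |

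We write matrices in bases of the $V_i$ and their dual bases. A change of bases replaces $J$ by $L^\top JL$ with $L$ block diagonal. The diagonal blocks of $J$ are zero.

**Definition 1.** An equilibrium $x^*$ is *regular* if each $F_i$ is the set of best replies to $x^*$ and $J$ is invertible. Its *index* is $\operatorname{sign}\det(-J)$, which is $+1$ if $V=0$.

For normal-form games these are the usual notions [18, 19]. Pahl [20] develops index theory on strategy polytopes.

**Definition 2.** A *representation* of $\Gamma$ is a game with perfect recall and the same players, whose polytopes of realization plans $Y_i$ admit affine surjections $\pi_i:Y_i\to X_i$ such that its payoffs are $u_i\circ\pi$. A *duplication* is a simultaneous-move representation in which player $i$ chooses from a finite list of points of $X_i$. The list contains all vertices and may have repetitions.

A duplication is the normal form of $\Gamma$ with some mixed strategies added as pure strategies. It therefore has the same reduced normal form in the sense of [6].

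The *barrier path* of [4] uses a positive realization plan $\gamma^0$ and a perturbation vector $\eta^0$. Each $\eta^{0i}$ is $e_i$ times a realization plan, and we allow $0\le e_i<1$. After a first phase in which payoffs play no role, a parameter $\rho$ decreases from $1$ to $0$. With $c=\exp(1-1/\rho)$, player $i$ maximizes

$$
(1-c)\,u_i(\pi\gamma)+c\sum_k\gamma_k^{0i}\ln(\gamma_k^i-\rho\eta_k^{0i}),
$$

where $k$ ranges over the player's terminal sequences.

Put $\lambda=(1-c)/c$ and $r_i=\rho e_i$. Substituting $\gamma^i=\rho\eta^{0i}+(1-r_i)y$ and applying $\pi$ gives the equilibrium system

$$
x_i=\beta_i(x,\lambda):=r_i\omega_i+(1-r_i)\,\Phi_i\big(\lambda(1-r_i)v_i(x)\big). \tag{1}
$$

Here $\omega_i\in X_i$ is the image of the normalized perturbation. The *response map* $\Phi_i(\xi)$ is the image under $\pi_i$ of the maximizer of $\xi\cdot\pi_i(y)+\sum_k\gamma_k^{0i}\ln y_k$ on $Y_i$.

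The *logit path* [3] of a representation also has the form (1), with $e_i=0$. In this case $\Phi_i(\xi)$ is the average of the images $p_k\in X_i$ of the pure strategies, with weights proportional to $\exp(\xi\cdot p_k)$. For both paths, the strategies in the representation are smooth functions of $(x,\lambda)$, so (1) loses no information.

**Definition 3.** The path *selects* $x^*$ if the connected component of the solution set of (1) containing the unique solution at $\lambda=0$ has two properties:

1. The derivative of $x-\beta(x,\lambda)$ in $(x,\lambda)$ has full rank on it.
2. It is a curve along which $\lambda\to\infty$ and $x\to x^*$.

Thus the path may turn back in $\lambda$, but it may not pass through a bifurcation, where the selection would be ambiguous. The classical orientation argument gives the following lemma. Appendix A supplies the estimates needed for arbitrary representations.

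**Lemma 1.** If the barrier path or the logit path of a representation selects a regular equilibrium, then that equilibrium has index $+1$.

We call $x^*$ *attainable* if both of the following hold.

- The logit path of some duplication selects $x^*$.
- The barrier path of some duplication selects $x^*$ for all $\gamma^0$ in a nonempty open set and all sufficiently small $\eta^0$.

## 3 A Local Construction of Smooth Paths

In this section $x^*$ is a regular equilibrium. We translate the polytopes so that $x^*=0$.

### 3.1 Response Maps of Weighted Lists

Consider a list of points $p_k\in X_i$ with positive weights $w_k$ summing to one. Define

$$
\Phi_i(\xi)=\sum_k w_kf(\xi\cdot p_k-\nu)\,p_k,
\qquad
\sum_k w_kf(\xi\cdot p_k-\nu)=1, \tag{2}
$$

where the second equation determines $\nu$.

For $f(s)=1/(1-s)$ on $s<1$, this is the barrier response with $\gamma^{0i}=w$. For $f(s)=e^s$ and rational weights, it is the logit response of a list with repeated entries. In both cases $f$ is increasing, $f(0)=f'(0)=1$ and $f''(0)>0$. In particular, $|\nu|\le\max_k|\xi\cdot p_k|$. The arguments below apply to either choice of $f$.

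If the list lies in $F_i$, then $\Phi_i$ is a map from $V_i^*$ to $V_i$. Its low-order terms can be prescribed.

**Lemma 2.** Let $P$ be a symmetric positive definite $d_i\times d_i$ matrix, and let $G$ be a polynomial of degree at most three on $V_i^*$. For every sufficiently small $\kappa>0$, there are $\alpha>0$ and a list in $F_i$, with weights depending smoothly on $\varepsilon\in[-1,1]$, such that

$$
\Phi_{i,\varepsilon}(\xi)=\kappa P\xi+\alpha\varepsilon^2\nabla G(\xi/\varepsilon)+O\big((|\varepsilon|+|\xi|)^3\big).
$$

If $G=0$, the weights can be taken independent of $\varepsilon$.

*Proof.* Let $G_1,G_2,G_3$ be the homogeneous parts of $G$ of positive degree. The middle term is then the polynomial $\alpha(\varepsilon^2\nabla G_1+\varepsilon\nabla G_2(\xi)+\nabla G_3(\xi))$.

Choose $L$ with $2LL^\top=\kappa P$, and take the list $L\{-2,-1,0,1,2\}^{d_i}$. It lies in $F_i$ for small $\kappa$. Under uniform weights, its first and third moments vanish and its second moment is $\kappa P$.

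The monomials of degree at most three are linearly independent on this grid. Hence the linear map from weights to moments of order at most three is onto. For small $\alpha$, we can therefore choose positive weights summing to one, polynomial in $\varepsilon$, with

$$
\mathbb E p=\alpha\varepsilon^2\nabla G_1,\qquad
\mathbb E pp^\top=\kappa P+\alpha\varepsilon\nabla^2G_2,\qquad
\tfrac16 f''(0)\,\mathbb E(\xi\cdot p)^3=\alpha G_3(\xi).
$$

By the second equation of (2), $\nu$ is smooth and of order at least two in $(\varepsilon,\xi)$. Up to terms of order three, the first equation then gives

$$
\Phi_{i,\varepsilon}(\xi)=\mathbb E p+(\mathbb E pp^\top)\xi+\tfrac12f''(0)\,\mathbb E[(\xi\cdot p)^2p].
$$

This is the required expansion. ∎

### 3.2 From the Equilibrium Face to the Whole Game

Consider $m$ smooth equations in $m$ unknowns and one parameter, which ranges over a compact interval. A *regular arc* is a compact arc of solutions with the following properties. It joins the two extreme parameter levels and meets them only at its ends. The full derivative has rank $m$ along it, and the derivative in the unknowns is invertible at both ends. By the implicit function theorem and compactness, a regular arc persists under $C^1$-small changes of the equations.

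For lists contained in the faces $F_i$, the substitution $\xi=\lambda\hat v(x)$ turns (1) without trembles into the *face equation*

$$
c\,\xi=(1-c)\,\hat v(\Phi(\xi)),\qquad (\xi,c)\in V^*\times[0,1]. \tag{3}
$$

This equation includes the level $c=0$, which corresponds to $\lambda=\infty$.

**Lemma 3.** Suppose that, for each choice of $f$ and every $\theta>0$, there are lists in the $F_i$ for which (3) has a regular arc with $|\xi|<\theta$ and $|\Phi(\xi)|<\theta$. Then $x^*$ is attainable.

*Proof.* By regularity, we can choose $\theta$ so small that:

- $|\xi_i\cdot p|<1/4$ for $|\xi|<\theta$ and $p\in F_i$;
- $v_i(x)\cdot p<0$ for $|x|<2\theta$ and every vertex $p\notin F_i$;
- $0$ is the only zero of $\hat v$ in $V$ of norm less than $2\theta$.

Take corresponding lists and append all vertices of $X_i$, initially with weight zero. In the unknowns $(x,\xi,\nu)$ and the parameter $\rho\in[0,1]$, consider

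$$
x_i=r_i\omega_i+(1-r_i)\sum_k\sigma_kp_k,\qquad
\sum_k\sigma_k=1,\qquad
c\,\xi_i=(1-c)(1-r_i)\hat v_i(x). \tag{4}
$$

The sums run over player $i$'s list, and

$$
\sigma_k=
\begin{cases}
w_kf(\xi_i\cdot p_k-\nu_i),&p_k\in F_i,\\
w_kf\big(\lambda(1-r_i)v_i(x)\cdot p_k-\nu_i\big),&p_k\notin F_i.
\end{cases}
$$

For $\rho>0$, eliminating $\xi$ and $\nu$ gives (1) and preserves the full-rank condition.

We check smoothness at $\rho=0$. Let $s<0$ and $|\nu|<1/2$. In the barrier case,

$$
f(\lambda s-\nu)=\frac{c}{c(1+\nu)-(1-c)s}.
$$

In the logit case, $f(\lambda s-\nu)$ vanishes to infinite order at $c=0$. In both cases this function extends smoothly to $c=0$ with value zero, and $\lambda f(\lambda s-\nu)$ also extends smoothly. Moreover, $c$ is smooth in $\rho\in[0,1]$, with positive derivative for $\rho>0$. Hence (4) is smooth near the given arc, jointly in its variables, the weights, $e$ and $\omega$.

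At the initial weights and $e=0$, eliminating $x$ and $\nu$ gives (3). So (4) has a regular arc. The change of parameter from $c$ to $\rho$ is harmless at zero, because the derivative in the unknowns is invertible there.

The arc persists for all nearby weights and all small $e$, uniformly in $\omega\in X$. We may thus make all weights positive, and rational in the logit case. At the end $\rho=0$ of the perturbed arc, we have $x\in F$, $\hat v(x)=0$ and $|x|<2\theta$. Therefore $x=0$.

The part of the arc with $\rho>0$ is connected and closed in the solution set of (1). It is also open there, by regularity. It is therefore the component required by Definition 3. ∎

Call a matrix $M$, partitioned into blocks by players, *scalable* if there is a block-diagonal symmetric positive definite $P$ such that $MP$ has no eigenvalue in $(-\infty,0]$. This property is open and does not depend on the block bases. It implies $\det M>0$, and it holds for $M$ exactly when it holds for $M^{-1}$.

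**Lemma 4.** If $-J$ is scalable, then $x^*$ is attainable.

*Proof.* Let $P$ witness scalability. Apply Lemma 2 to its blocks, with $G=0$ and a common $\kappa$. Then $\xi=0$ solves (3) for every $c$. The derivative in $\xi$ is $cI-(1-c)\kappa JP$, which is invertible for all $c\in[0,1]$. Lemma 3 applies to this constant arc. ∎

## 4 An Index Characterization of the Selected Equilibria

### 4.1 Two-Player Games

We use the factorization theorem of Sourour [21]. It states that, if $C$ is a nonscalar invertible real $d\times d$ matrix and the real numbers $a_j,b_j$ satisfy $\prod_{j=1}^d a_jb_j=\det C$, then $C$ is a product of two real matrices with eigenvalues $(a_j)$ and $(b_j)$, respectively. Our use of it parallels Ballantine's factorizations into positive definite matrices [22].

This theorem will cover every case except that of common interests on the equilibrium face. In that case $-J$ is not scalable, and we construct a path that turns back. The next lemma provides the model for the turn.

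**Lemma 5.** Let $G_0(s,t)=-2s-st+st^2+\frac23s^3$. For all sufficiently large $K$, the equation

$$
\mu\zeta=\nabla G_0(\zeta),\qquad \zeta\in\mathbb R^2,\quad \mu\in[-K,K],
$$

has a regular arc on which $|\zeta|<3$.

*Proof.* Since $\nabla G_0(0)=(-2,0)$, every solution has $\zeta=(s,t)\ne0$. Taking components along $\zeta$ and perpendicular to it gives the equivalent system

$$
\mu=\frac{\zeta\cdot\nabla G_0(\zeta)}{|\zeta|^2},
\qquad
s^2=t(t+1)(2-t).
$$

The cubic has simple roots. Its part with $0\le t\le2$ is a smooth oval through the origin, contained in $|\zeta|<3$. The system has rank two over every other point of the oval.

Near the origin, $t\sim s^2/2$ and $\mu\sim-2/s$. The punctured oval therefore gives a solution curve on which $\mu$ runs from $-\infty$ to $+\infty$. For large $|\mu|$, the map $\nabla G_0/\mu$ is a contraction of the disk $|\zeta|\le3$. The curve thus crosses each level $\mu=\pm K$ exactly once, with invertible derivative in $\zeta$. ∎

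**Theorem 1.** Let $x^*$ be a regular equilibrium of a two-player game with perfect recall. The following statements are equivalent.

1. The index of $x^*$ is $+1$.
2. The equilibrium $x^*$ is attainable.
3. The barrier path or the logit path of some representation selects $x^*$.

*Proof.* Statement 2 implies statement 3, and Lemma 1 shows that statement 3 implies statement 1. Assume that the index is $+1$.

Since $J$ is invertible, $d_1=d_2=d$. If $d=0$, Lemma 4 applies. Otherwise, choose bases in which

$$
\hat v(z_1,z_2)=J(z_1,z_2)=(z_2,Bz_1).
$$

There are no higher-order terms because there are only two players. The index condition is $\det(-B)>0$.

**Case 1: $B$ is not a positive multiple of $I$.** We can write $-B=TS^{-1}$, where $T$ has positive eigenvalues and $S$ is diagonalizable with positive eigenvalues. For scalar $B$, take $S=I$. For nonscalar $B$, apply Sourour's theorem with distinct positive eigenvalues.

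Write $S=LDL^{-1}$ with $D$ positive diagonal, and put

$$
P_1=LL^\top,\qquad P_2=L^{-\top}DL^{-1},\qquad P=\operatorname{diag}(P_1,P_2).
$$

Both blocks are positive definite, and $P_1P_2=S$. The squares of the eigenvalues of $JP$ are eigenvalues of $BP_1P_2=-T$, so they are negative. Thus $-J$ is scalable, and Lemma 4 applies.

**Case 2: $B=bI$ with $b>0$.** Now $d=2m$ is even. Split $V_1^*$ into $m$ coordinate planes. For player 1, apply Lemma 2 with

$$
P_1=\operatorname{diag}(I_2,2I_2,\ldots,mI_2),\qquad
G(\zeta_1,\ldots,\zeta_m)=\sum_{j=1}^mG_0(\zeta_j).
$$

For player 2, use $P_2=I$, $G=0$ and the same $\kappa$. With $P=\operatorname{diag}(P_1,P_2)$, equation (3) becomes

$$
\mathcal L(c)\xi=\mathcal R_\varepsilon(\xi,c),\qquad
\mathcal L(c)=cI-(1-c)\kappa JP. \tag{5}
$$

Uniformly in $c$, we have $\mathcal R_\varepsilon=O((\varepsilon+|\xi|)^2)$ and $D_\xi\mathcal R_\varepsilon=O(\varepsilon+|\xi|)$ for $\varepsilon>0$.

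The matrix $JP$ is diagonalizable, with eigenvalues $\pm\sqrt{bj}$. Put $\tau=\kappa b\lambda^2$. Then $\mathcal L(c)$ is singular exactly at the points $c_j\in(0,1)$ where $1/\tau=\kappa j$, and

$$
\|\mathcal L(c)^{-1}\|=O\big(1/\min_j|c-c_j|\big).
$$

We construct the arc separately near these points and away from them.

Near $c_j$, eliminating $\xi_2=\lambda b\Phi_{1,\varepsilon}(\xi_1)$ gives

$$
\xi_1/\tau=\Phi_{1,\varepsilon}(\xi_1)+O\big((\varepsilon+|\xi_1|)^3\big).
$$

Define the $j$th *window* by $1/\tau=\kappa j+\alpha\varepsilon\mu$ with $|\mu|\le K$, and set $\xi_1=\varepsilon\zeta$. Divide the equation in the $j$th plane by $\alpha\varepsilon^2$, and that in the $l$th plane by $\kappa(j-l)\varepsilon$ for $l\ne j$. As $\varepsilon\to0$, the resulting system converges in $C^1$ on compact sets to

$$
\mu\zeta_j=\nabla G_0(\zeta_j),\qquad \zeta_l=0\quad(l\ne j).
$$

By Lemma 5 and persistence, for every large $K$ and all sufficiently small $\varepsilon$, a regular arc crosses each window. These arcs satisfy $|\xi_1|\le4\varepsilon$. They therefore satisfy $|\xi|\le R\varepsilon$ for a constant $R$ independent of $K$.

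Outside the interiors of the windows, $\|\mathcal L(c)^{-1}\|\le C/(K\varepsilon)$ for small $\varepsilon$, with $C$ independent of $K$. Fix $K$ large and then take $\varepsilon$ small. The map $\xi\mapsto\mathcal L(c)^{-1}\mathcal R_\varepsilon(\xi,c)$ then sends the ball $|\xi|\le R\varepsilon$ into its interior, with derivative of norm at most $1/2$. So (5) has exactly one solution in this ball, and the derivative in $\xi$ is invertible there.

These solutions form smooth graphs over the intervals outside the windows. By uniqueness in the ball, they meet the ends of the window arcs. The union is a regular arc from $c=1$ to $c=0$, on which $\xi$ and $\Phi(\xi)$ are $O(\varepsilon)$. Lemma 3 completes the proof. ∎

For instance, take the $3\times3$ game in which both payoff matrices are the identity. Its completely mixed equilibrium has index $+1$ and the lowest payoff of all equilibria. By Case 2, it is the limiting logit equilibrium of an equivalent game.

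### 4.2 Outcomes with Unreached Information Sets

Equilibria with unreached information sets usually lie in continua and are not regular. The construction still applies to their outcomes. Given an equilibrium $x^*$, let the *pruned game* consist of the nodes that $x^*$ reaches with positive probability. The restriction of $x^*$ is a completely mixed equilibrium of that game.

**Corollary 1.** Let $x^*$ be an equilibrium of a two-player game with perfect recall. Suppose that its restriction to the pruned game is regular with index $+1$. Suppose also that every pure strategy that leaves the pruned game with positive probability against $x^*$ is a strictly inferior reply. Then the logit path of some duplication selects an equilibrium with the same outcome as $x^*$. So does the barrier path of some duplication, with a suitable $\gamma^0$ and $\eta^0=0$.

*Proof.* Change $x^*$ slightly so that it is completely mixed at unreached information sets. The hypotheses and the outcome are preserved. The face $F_i$ then consists of the plans that use no deleted action at a reached information set, and it is the set of best replies. Translate $x^*$ to $0$.

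On $F$, outcomes and payoffs factor through restriction to the pruned game. Write $V_i=V_i'\oplus V_i''$, where $V_i''$ is the kernel of this restriction. The proof of Theorem 1 gives arbitrarily small regular arcs for the face equation on $V'=V_1'\oplus V_2'$, using lists in $F_i\cap V_i'$.

Repeat the proof of Lemma 3 with $e=0$. Let $j$ be the opponent of $i$. The function $v_i|_{V_i''}$ is affine in $x_j$ and vanishes on $F_j$. For $c>0$, the $V_i''$-component of the last equation in (4) can therefore be replaced by

$$
\xi_i|_{V_i''}=\sum_{k:\,p_k\notin F_j}\lambda\sigma_k\,v_i(p_k)|_{V_i''},
$$

where the sum runs over player $j$'s list.

We showed that each such $\lambda\sigma_k$ extends smoothly to $c=0$. At the initial weights, the new equation reads $\xi_i|_{V_i''}=0$, and the remaining equations reduce to the face equation on $V'$. The regular arc therefore persists. Its endpoint lies in $F$ and has zero $V'$-component, so it has the required outcome. ∎

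### 4.3 Three Randomizing Players

For three players we prove scalability by induction on the dimension. The inductive step separates scales, as in the stabilization theorem of Fisher and Fuller [23].

**Lemma 6.** Let $M$ be invertible and $N=M^{-1}$. In any block bases, partition the coordinates into sets $W$ and $U$. If the principal submatrices $M_{WW}$ and $N_{UU}$ are scalable, then $M$ is scalable.

*Proof.* Let $P'$ and $P''$ witness the scalability of $M_{WW}$ and $N_{UU}$. Put $P_\delta=\operatorname{diag}(P',\delta(P'')^{-1})$. As $\delta\to0$,

$$
MP_\delta\to
\begin{pmatrix}M_{WW}P'&0\\ *&0\end{pmatrix},
\qquad
\delta(MP_\delta)^{-1}\to
\begin{pmatrix}0&0\\ *&P''N_{UU}\end{pmatrix}.
$$

Thus $|W|$ eigenvalues of $MP_\delta$ tend to those of $M_{WW}P'$. The other $|U|$ have the form $\delta/(\mu+o(1))$, where $\mu$ is an eigenvalue of $N_{UU}P''$. For small $\delta$, none lies in $(-\infty,0]$. ∎

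**Lemma 7.** Let $\mathcal Z$ be the space of matrices with three blocks of given sizes, possibly zero, whose diagonal blocks vanish. The scalable matrices are dense in $\{M\in\mathcal Z:\det M>0\}$.

*Proof.* Order the sizes as $d_1\ge d_2\ge d_3$ and argue by induction on their sum. Invertibility forces $d_1\le d_2+d_3$. The empty matrix is scalable. For sizes $(1,1,0)$, the eigenvalues of $M$ are purely imaginary and nonzero.

For sizes $(1,1,1)$, put

$$
s_1=M_{23}M_{32},\qquad s_2=M_{13}M_{31},\qquad s_3=M_{12}M_{21},
$$

and let $g=M_{12}M_{23}M_{31}$ and $h=M_{13}M_{32}M_{21}$. Then $g+h=\det M>0$ and $gh=s_1s_2s_3$. After a small perturbation, $gh\ne0$ and $g\ne h$. For $P=\operatorname{diag}(p_1,p_2,p_3)$,

$$
\det(I+tMP)=1-t^2(p_2p_3s_1+p_1p_3s_2+p_1p_2s_3)+t^3p_1p_2p_3(g+h).
$$

We need this to be positive for all $t>0$. If some $s_i<0$, take $p_i$ small and the other two equal to one. The coefficients of $t^2$ and $t^3$ are then positive. Otherwise $g,h>0$, and we take $p_i=s_i$. With $y=t\sqrt{gh}>0$, the determinant is

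$$
1-3y^2+\frac{g+h}{\sqrt{gh}}\,y^3>(1-y)^2(1+2y)\ge0.
$$

Now let $d_1\ge2$. We claim that, after an arbitrarily small perturbation within $\mathcal Z$, the matrix $N=M^{-1}$ has a nonempty scalable principal submatrix in suitable block bases.

We may assume that all off-diagonal blocks of $M$ have full rank. We may also multiply the rows of block $i$ by any matrix $T$ close to the identity. This preserves $\mathcal Z$ and multiplies the columns of block $i$ of $N$ by $T^{-1}$.

Let $a$ be a vector supported in block 1. If $N_{11}a=0$, then $z=Na$ satisfies $z_1=0$, $M_{23}z_3=0$ and $M_{32}z_2=0$. Since $M_{23}$ is injective, $z$ is supported in block 2. Conversely, every nonzero $z_2\in\ker M_{32}$ gives such an $a\ne0$. Thus $N_{11}$ is singular exactly when $d_2>d_3$. The same statements hold for the transposed matrices.

**Case 1: $d_2=d_3$.** Since $N_{11}$ is invertible, row multiplication realizes every small perturbation of $N_{11}$. We may therefore assume that its symmetric part is nonsingular and its antisymmetric part is nonzero.

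If $a^\top N_{11}a>0$ for some $a$, this number is a scalable $1\times1$ submatrix. Otherwise the symmetric part is negative definite. Choose a plane in block 1 on which $N$ has the form $\Sigma+A$, with $\Sigma$ negative definite and $A\ne0$ antisymmetric. The matrix $(\Sigma+A)(-\Sigma^{-1})$ has nonreal eigenvalues, which proves the claim.

**Case 2: $d_2>d_3$.** Here $d_2\ge2$. As before, we may assume that the quadratic form of $N_{11}$ is nonpositive. Choose $a\ne0$ with $N_{11}a=0$. This vector maximizes the quadratic form, so $N_{11}^\top a=0$ as well. Hence $Na$ and $N^\top a$ are nonzero vectors in block 2.

Multiplying the rows of block 2 by $T$ fixes $Na$ and replaces $N^\top a$ by $T^{-\top}N^\top a$. We may thus assume that the two vectors are linearly independent. Choose $a'$ in block 2 on which they take opposite signs. On the span of $a$ and $a'$, the matrix $N$ has the form

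$$
\begin{pmatrix}0&n_{12}\\ n_{21}&n_{22}\end{pmatrix},
\qquad n_{12}n_{21}<0.
$$

Multiplication by $\operatorname{diag}(p,1)$ keeps the trace fixed and makes the determinant arbitrarily large as $p\to\infty$. The eigenvalues become nonreal, which proves the claim.

Let $N_{UU}$ be the submatrix just found, and let $W$ be the complementary set of coordinates. Jacobi's identity gives

$$
\det M_{WW}=\det M\,\det N_{UU}>0.
$$

The diagonal blocks of $M_{WW}$ vanish. By induction, an arbitrarily small perturbation preserving these zeros makes it scalable. The submatrix $N_{UU}$ remains scalable by openness, and Lemma 6 applies. ∎

**Theorem 2.** Fix the players and action sets of a normal-form game. Outside a closed set of payoffs of measure zero, every equilibrium is regular, and the three statements of Theorem 1 are equivalent for every equilibrium at which at most three players randomize. In particular, they are equivalent for all equilibria of a generic three-player normal-form game.

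*Proof.* Generic regularity is Harsanyi's theorem [18]. Fix faces $F_i$, at most three of which have positive dimension. Let $\mathcal B\subset\mathcal Z$ consist of the nonscalable matrices with positive determinant. This set is semialgebraic by the Tarski–Seidenberg theorem. It has empty interior by Lemma 7, so it has positive codimension.

For fixed $x$ in the relative interior of $F$, the linear map

$$
u\longmapsto\big(\hat v(x),-J\big)\in V^*\times\mathcal Z
$$

is onto. Indeed, its two components can be prescribed by terms of $u_i$ that are respectively linear in $x_i'-x_i$ and bilinear in $(x_i'-x_i,x_j'-x_j)$.

The payoffs with $\hat v(x)=0$ and $-J\in\mathcal B$ therefore form a set of codimension at least $\dim V+1$. Since $x$ ranges over a set of dimension $\dim V$, the union of these sets is semialgebraic of positive codimension. Remove its closure for each of the finitely many choices of faces.

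In the remaining games, $-J$ is scalable at every equilibrium of index $+1$ under consideration. Lemmas 4 and 1 give the equivalence. ∎

## 5 An Obstruction in Four-Player Games

Consider a normal-form game with four players and two actions each. Identify $X_i$ with $[0,1]$, so that $v_i$ is the payoff difference between the two actions. The game has *strict strategic complements* if $\partial v_i/\partial x_j>0$ on $X$ for all $j\ne i$.

In every representation, the barrier and logit response maps are smooth bijections $\mathbb R\to(0,1)$ with positive derivative. These are the only properties we use. The proof separates solution curves by the signs of their differences, in the spirit of the nodal arguments of global bifurcation theory [24].

**Theorem 3.** Consider a four-player game with two actions per player and strict strategic complements. Let $\Phi_i:\mathbb R\to(0,1)$ be any $C^1$ bijections with positive derivatives, and let $e_i\in[0,1)$ and $\omega_i\in[0,1]$. Then the path (1) selects no completely mixed equilibrium. In particular, this holds for the barrier and logit paths of every representation.

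*Proof.* We first show that two distinct solutions $x,x'$ at the same $\lambda$ differ in every coordinate. Necessarily $\lambda>0$, so $x_i-x_i'$ has the same sign as $v_i(x)-v_i(x')$. Put

$$
A^+=\{i:x_i>x_i'\},\qquad A^-=\{i:x_i<x_i'\}.
$$

If $i\in A^+$, complementarity forces another player to belong to $A^+$. So $A^+$ is empty or has at least two members, and the same holds for $A^-$. If $x_k=x_k'$, then $v_k(x)=v_k(x')$. Since $x\ne x'$, strict complementarity forces both sets to be nonempty. Together with $k$, this would require five players.

Now suppose that the path selects a completely mixed $x^*$. Along it, the argument of $\Phi_i$ tends to the finite number $\Phi_i^{-1}(x_i^*)$. Hence all off-diagonal entries of $D_x\beta$ tend to infinity.

By Sard's theorem, we can choose an arbitrarily large regular value $\Lambda$ of $\lambda$ along the curve. Let $C$ be the initial arc up to the first point $(y,\Lambda)$ at that level. Then $I-D_x\beta(y,\Lambda)$ is invertible. For large $\Lambda$, all off-diagonal entries of $D_x\beta(y,\Lambda)$ exceed one.

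Let $Z$ be the compact set of all solutions with $0\le\lambda\le\Lambda$. By regularity, $C$ is open and closed in $Z$. By the first step, each projection

$$
q_k:Z\to[0,1]\times[0,\Lambda],\qquad q_k(x,\lambda)=(x_k,\lambda),
$$

is injective.

Thus $q_k(C)$ is a simple arc joining the sides $\lambda=0$ and $\lambda=\Lambda$, and otherwise lying in the interior of the rectangle. By the Jordan curve theorem, its complement has two relatively open components. One of them, say $O_k$, meets the side $\lambda=\Lambda$ exactly where $x_k>y_k$. Define

$$
Z^+=\{z\in Z\setminus C:\ q_k(z)\in O_k\text{ for }k=1,\ldots,4\}.
$$

No point of $Z\setminus C$ projects into $q_k(C)$. Therefore $Z^+$ is open and closed in $Z$.

The set $Z^+$ has no point at $\lambda=0$, since the only solution there belongs to $C$. Its slice at $\lambda=\Lambda$ is

$$
S=\{x:\ x=\beta(x,\Lambda),\ x_k>y_k\text{ for all }k\}.
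$$

By homotopy invariance, the total fixed-point index of $S$ is zero.

On the other hand, $S$ is compact. For small $\delta>0$, it is therefore exactly the set of fixed points of $\beta(\cdot,\Lambda)$ in the box $\prod_k[y_k+\delta,1]$. The derivative bound gives

$$
\beta_k(y+\delta\mathbf 1,\Lambda)>y_k+\delta\qquad\text{for all }k
$$

when $\delta$ is small. By monotonicity, $\beta(\cdot,\Lambda)$ maps the box into its interior. The total index of $S$ is thus one, a contradiction. ∎

**Example 1.** Let $u_i(x)=x_i\sum_jJ_{ij}(x_j-\tfrac12)$, where

$$
J=\begin{pmatrix}0&3&1&1\\3&0&1&1\\1&1&0&3\\1&1&3&0\end{pmatrix}.
$$

The game has strict strategic complements, and $(\frac12,\frac12,\frac12,\frac12)$ is an equilibrium. The eigenvalues of $J$ are $5,1,-3,-3$, so $\det(-J)=45$. The equilibrium is therefore regular with index $+1$.

Every sufficiently close game also has strict strategic complements and a completely mixed regular equilibrium of index $+1$. By Theorem 3, neither path selects that equilibrium in any representation. Hence the bound of three randomizing players in Theorem 2 is sharp.

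## 6 Conclusion

For regular equilibria of two-player games, and for all equilibria of generic three-player normal-form games, the index is the only restriction on barrier or logit selection that holds across all representations. Any finer selection comes from the representation or the starting data. With four players, strategic complementarity can impose a further restriction that no representation removes.

The constructions use the target equilibrium and list all pure strategies, so they do not provide an efficient algorithm. Three questions remain open. Does the characterization hold at every regular equilibrium with three players? Does it hold generically for any number of players when each randomizing player uses at least three actions? Which nonregular normal-form perfect equilibria can the barrier path select when its trembles are positive?

## Appendix A

This appendix proves Lemma 1.

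Orient the path away from $\lambda=0$. The derivative of $x-\beta$, bordered by the unit tangent, has a determinant of constant sign. By Cramer's rule, the rate of change of $\lambda$ along the path has the same sign as $\det(I-D_x\beta)$, since both are positive at the start. As $\lambda\to\infty$, this determinant must be positive at points arbitrarily far along the path. It suffices to show that its sign is eventually the index.

Fix a player, and omit the subscript on $\pi_i$. Put $\xi=\lambda(1-r_i)v_i(x)$. In both methods, $\Phi_i(\xi)=\pi(y)$, where $y$ maximizes

$$
\xi\cdot\pi(y)+\sum_kh_k(y_k)
$$

over a polytope $Y$ defined by linear equations and $y\ge0$. For the barrier path, the coordinates are the terminal sequences and $h_k(s)=\gamma_k^0\ln s$. For the logit path, they are the pure strategies and $h_k(s)=-s\ln s$. Along the path, $\pi(y)\to x_i^*$.

Let $\mathcal K$ be the set of coordinates that vanish on the face $\pi^{-1}(F_i)$, and put $D_k=-h_k''(y_k)$. We claim that

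$$
D_k=O(1)\quad(k\notin\mathcal K),\qquad
D_k/\lambda\to\infty\quad(k\in\mathcal K). \tag{6}
$$

Fix $y^\circ$ in the relative interior of $\pi^{-1}(F_i)$. For a small fixed $\delta>0$, the point $(\pi(y)-\delta\pi(y^\circ))/(1-\delta)$ eventually lies in $X_i$. Indeed, it satisfies the inequalities that are tight on $F_i$, and all other inequalities are strict at $x_i^*$. Hence there is $y'\in Y$ with $\pi(y')=\pi(y)$ and $y'\ge\delta y^\circ$.

The first-order condition in the direction $y'-y$ gives, for the two methods respectively,

$$
\sum_k\gamma_k^0\frac{y_k'}{y_k}=\sum_k\gamma_k^0,
\qquad
-\sum_ky_k'\ln y_k=-\sum_ky_k\ln y_k.
$$

Either identity bounds $y_k$ away from zero for $k\notin\mathcal K$. This proves the first part of (6).

Every vertex of $Y$ outside $\pi^{-1}(F_i)$ eventually loses at least a fixed amount relative to a best reply. For the logit path, $y_k$ is therefore exponentially small in $\lambda$ when $k\in\mathcal K$. For the barrier path, the first-order condition gives

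$$
\xi\cdot(\pi(y')-\pi(y))\le\sum_k\gamma_k^0\qquad\text{for all }y'\in Y.
$$

In any vertex decomposition of $y$, the vertices outside $\pi^{-1}(F_i)$ thus have total weight $O(1/\lambda)$. So $y_k=O(1/\lambda)$ for $k\in\mathcal K$. This proves the second part of (6).

Give the direction space of $X_i$ an inner product. The matrix $P_i=D\Phi_i(\xi)$ is symmetric positive definite. Differentiating the first-order conditions yields

$$
a^\top P_ia=\max_\zeta\Big(2a\cdot\pi\zeta-\sum_kD_k\zeta_k^2\Big),
\qquad
z^\top P_i^{-1}z=\min_{\pi\zeta=z}\sum_kD_k\zeta_k^2.
$$

Here $\zeta$ ranges over the direction space of $Y$, and $\pi$ acts by its linear part.

The directions with $\zeta_k=0$ for all $k\in\mathcal K$ map onto $V_i$. By (6),

$$
z^\top(\lambda P_i)^{-1}z\to0\quad(z\in V_i),\qquad
a^\top(\lambda P_i)a\to0\quad(a\in V_i^\perp).
$$

Let $H=\operatorname{diag}(\lambda(1-r_i)^2P_i)$ and $Q=(I+H)^{-1}H$. Since $0\preceq Q\preceq H$ and $0\preceq I-Q\preceq H^{-1}$, the matrix $Q$ tends to the orthogonal projection onto $V$. Finally, $D_x\beta=H\,Dv(x)$, so

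$$
\frac{\det(I-D_x\beta)}{\det(I+H)}
=\det\big(I-Q-Q\,Dv(x)\big)\longrightarrow\det(-J).
$$

The denominator is positive and the limit is nonzero. This proves Lemma 1. ∎

## References

[1] J. C. Harsanyi. The tracing procedure: a Bayesian approach to defining a solution for $n$-person noncooperative games. *International Journal of Game Theory* 4 (1975).

[2] B. von Stengel, A. van den Elzen, D. Talman. Computing normal form perfect equilibria for extensive two-person games. *Econometrica* 70 (2002).

[3] R. D. McKelvey, T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10 (1995).

[4] Y. Hou, Y. Cao, C. Dang, Y. Wang. A sequence-form characterization and differentiable path-following method for computing normal-form perfect equilibria in extensive-form games. arXiv:2505.13827.

[5] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior* 14 (1996).

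[6] E. Kohlberg, J.-F. Mertens. On the strategic stability of equilibria. *Econometrica* 54 (1986).

[7] R. D. McKelvey, T. R. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics* 1 (1998).

[8] L. S. Shapley. A note on the Lemke–Howson algorithm. *Mathematical Programming Study* 1 (1974).

[9] A. Kontogiannis, I. Panageas, V. Pollatos, J. Yan. Finding a positive index Nash equilibrium is PPADS-complete. arXiv:2609.23879.

[10] J. Hofbauer. Some thoughts on sustainable/learnable equilibria. Manuscript (2003).

[11] A. Balthasar. Equilibrium tracing in strategic-form games. *Economic Theory* 42 (2010).

[12] A. von Schemde, B. von Stengel. Strategic characterization of the index of an equilibrium. *Symposium on Algorithmic Game Theory* (2008).

[13] S. Govindan, R. Laraki, L. Pahl. On sustainable equilibria. *Journal of Economic Theory* 213 (2023).

[14] B. Zhang. Quantal response methods for equilibrium selection in normal form games. *Journal of Mathematical Economics* 64 (2016).

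[15] P. A. Haile, A. Hortaçsu, G. Kosenok. On the empirical content of quantal response equilibrium. *American Economic Review* 98 (2008).

[16] S. Govindan, R. Wilson. Essential equilibria. *Proceedings of the National Academy of Sciences* 102 (2005).

[17] L. Pahl, C. Pimienta. Robust equilibria in generic extensive form games. arXiv:2412.18449.

[18] J. C. Harsanyi. Oddness of the number of equilibrium points: a new proof. *International Journal of Game Theory* 2 (1973).

[19] K. Ritzberger. The theory of normal form games from the differentiable viewpoint. *International Journal of Game Theory* 23 (1994).

[20] L. Pahl. Polytope-form games and index/degree theories for extensive-form games. arXiv:2201.02098.

[21] A. R. Sourour. A factorization theorem for matrices. *Linear and Multilinear Algebra* 19 (1986).

[22] C. S. Ballantine. Products of positive definite matrices III. *Journal of Algebra* 10 (1968).

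[23] M. E. Fisher, A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society* 54 (1958).

[24] P. H. Rabinowitz. Some global results for nonlinear eigenvalue problems. *Journal of Functional Analysis* 7 (1971).
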